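# Asymptotically Optimal Deterministic Policies for Noisy, Recoverable Constrained Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal policy for a constrained stochastic shortest path problem (C-SSP) may have to randomize. Requiring a stationary deterministic policy makes the problem NP-hard and can raise the cost by a constant factor. We show that this relative loss vanishes on long missions when the problem is noisy and recoverable. Noisy means that all actions at a state have the same possible outcomes, each with probability bounded below. Recoverable means that every transition can be undone in bounded expected time. We also assume bounded step costs, primary step costs of at least one, and bounded numbers of constraints and of actions per state.

Let $L^*$ be the Lagrangian lower bound. For every $\epsilon>0$, some deterministic policy exceeds neither $L^*$ nor any budget by more than $\epsilon L^*+K$, where $K$ does not depend on the number of states or the horizon. The policy is found by linear programming followed by a search over a bounded number of local changes. If the constraints can be met with a margin proportional to $L^*$ at cost $O(L^*)$, we obtain a feasible $(1+\epsilon)$-optimal policy whenever $L^*$ is large enough. The constant $K$ is not explicit. For one constraint with a bounded multiplier, we give an explicit algorithm that stays feasible and reaches a gap of $O((L^*)^{1-\gamma})$, with $\gamma>0$. Neither noise nor recoverability can be dropped.

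*Keywords:* Constrained stochastic shortest path problem, deterministic policy, duality gap, anytime algorithm

## 1. Introduction

In a stochastic shortest path problem (SSP), an agent must reach a goal at minimum expected cost [1]. A constrained SSP (C-SSP) adds budgets on other expected costs, such as energy or exposure to hazards [2]. Linear programming solves it efficiently, but the resulting policy may choose actions at random. Operators who must inspect a plan or coordinate with it often want one fixed action per state.

Hong and Williams [3] compute such a policy in two stages. They solve the Lagrangian dual, and then enumerate policies in order of Lagrangian value until the duality gap is closed. Their experiments show fast initial progress followed by a slow tail, and they give no bound on the convergence rate. Two obstacles stand in the way of such a bound. The exact problem is NP-hard [4]. Moreover, the gap can be a constant fraction of the optimum however long the mission is, because one early choice may determine the whole route.

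We ask when the gap is small, and how much search is needed to find a policy that shows it. We prove that two ordinary features of motion suffice: actions sometimes slip, and a slip can be undone. Slippery navigation on any undirected graph of bounded degree has both features, as does the four-rooms gridworld [5]. There is no restriction on loops, horizon or width.

The mechanism is visible in a corridor with a goal at each end. Suppose that the best stochastic policy tosses a coin at the start to choose an end. A deterministic policy can instead point a few nearby states backwards. This changes the chance that a slip brings the agent back to the start, and hence the probability of each end. The actions work like the digits of the coin's bias. In a general graph with several constraints, however, each such change disturbs the other costs and the effects of earlier changes. Our main task is to control these disturbances.

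All results use Assumptions (A1)–(A3) of Section 2.3 unless stated otherwise, with their parameters and the number of constraints held fixed.

- **Any fixed number of constraints** (Theorem 3.1). A deterministic policy matches the Lagrangian bound $L^*$ and every budget up to $\epsilon L^*+K(\epsilon)$. An anytime algorithm finds it after evaluating a number of policies that is independent of the instance. Given a constraint margin proportional to $L^*$ at cost $O(L^*)$, and large $L^*$, the budgets can be met exactly (Corollary 3.2).
- **One constraint** (Theorem 5.3). For a bounded Lagrangian multiplier, a pivot rule keeps the policy feasible and reaches a gap of $O((L^*)^{1-\gamma})$ in $O(|\mathcal S|^3)$ switches, with explicit constants.
- **Limits** (Proposition 6.1). Without either noise or recoverability, the gap can be $\Omega(L^*)$. With both, it can still be $\Omega(\log L^*)$.

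The first result is proved by compactness and gives no numerical value for $K(\epsilon)$. Its errors are measured against $L^*$, so it is informative for budgets of that order. The three benchmark domains of [3] contain noise-free actions or irreversible transitions, and are not covered as they stand.

### 1.1. Related work

Optimal stochastic policies can be computed from occupation measures [2], and heuristic search accelerates the computation [8, 9]. With $N$ constraints, randomization is needed in at most $N$ states [2, 10]. This does not bound the gap, since a single state can influence a constant fraction of the cost. Exact methods for deterministic policies use mixed integer programming [6, 7] or ranked enumeration [3].

Khonji [11] gives a fully polynomial approximation scheme for finite-horizon problems in which only a bounded number of states at each time share any reachable future state. McMahan [12, 13] approximates optimal deterministic policies in general finite-horizon problems. Those policies carry an additional value or budget variable, so their actions depend on history. We allow no memory, and we compare with the best stochastic policy.

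The closest structural results are purification theorems, which go back to Dvoretzky, Wald and Wolfowitz [14]. Feinberg and Piunovskiy [15] show that deterministic stationary policies suffice in atomless, uniformly absorbing models; see also [16]. A finite model has atoms, and in ours a randomizing state may be visited with probability one.

Three general ideas in our proof are borrowed. Building a biased coin from a fixed random source is classical [17]. Passing to a rooted limit of bounded-degree graphs is standard [18]. The successive extensions in Section 4.3 follow the usual pattern of a Baire category argument.

### 1.2. Organization

Section 2 gives the model. Section 3 presents the algorithm and reduces its analysis to a convexity theorem, which Section 4 proves. Section 5 treats one constraint, Section 6 gives lower bounds, and Section 7 concludes.

## 2. Background

### 2.1. Constrained stochastic shortest path problem

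A C-SSP has a finite state set $\mathcal S$, absorbing cost-free goals $\mathcal G$, and an initial state $\bar s\notin\mathcal G$. It has finite action sets, transition probabilities $T(s,a,z)$, costs $C=(C_0,\dots,C_N)$ and budgets $\Delta_1,\dots,\Delta_N$. We assume that a goal is reachable from every state.

Policies are stationary unless stated otherwise. For a policy $\pi$, let $P^\pi$ be its transition matrix and $X_t$ the state at time $t$. Let $V^\pi(s)$ be the vector of expected total costs from $s$, and $x^\pi(s,y)$ the expected number of visits to a non-goal state $y$. The objective is to minimize $V_0^\pi(\bar s)$ over deterministic $\pi$ subject to $V_i^\pi(\bar s)\le\Delta_i$. We write $\|\cdot\|$ for the maximum norm.

A *switch* assigns a deterministic action to one state. If $\pi'$ is obtained from $\pi$ by switches on a set $W$, and both policies are proper, the Bellman equations give

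$$V^{\pi'}(s)-V^\pi(s)=\sum_{y\in W}x^{\pi'}(s,y)\Big[C(y,\pi'(y))+\sum_zP^{\pi'}(y,z)V^\pi(z)-V^\pi(y)\Big].\tag{1}$$

### 2.2. Lagrangian dual

An *occupation measure* is a vector $x\ge0$ satisfying

$$\sum_a x_{s,a}-\sum_{y\notin\mathcal G}\sum_a x_{y,a}T(y,a,s)=\mathbf 1\{s=\bar s\}\qquad(s\notin\mathcal G).\tag{2}$$

Every policy with finite expected duration, including a history-dependent one, has such a measure, and its costs are $C_i\cdot x$ [2]. We call $b\in\mathbb R^{N+1}$ *achievable* if some occupation measure has $C_i\cdot x\le b_i$ for all $i$.

We assume that some stochastic policy meets the budgets, and let $L^*$ be the least primary cost of such a policy. By linear programming duality, $L^*$ is the Lagrangian dual optimum. The vector $(L^*,\Delta_1,\dots,\Delta_N)$ is achievable. The *duality gap* is the deterministic optimum minus $L^*$.

### 2.3. Noisy, recoverable problems

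For $s\notin\mathcal G$, call $s\to z$ an *edge* if $T(s,a,z)>0$ for some $a$. Fix $\kappa\in(0,1]$ and $D,c\ge1$.

- **(A1) Noise.** Each state has at most $1/\kappa$ actions. For every edge $s\to z$ and every action $a$ at $s$, we have $T(s,a,z)\ge\kappa$.
- **(A2) Recoverability.** For every edge $s\to z$, some policy started at $z$ reaches $\{s\}\cup\mathcal G$ in at most $D$ expected steps.
- **(A3) Step costs.** At non-goal states, $1\le C_0\le c$ and $0\le C_i\le c$ for $i\ge1$.

For example, take a connected undirected graph of maximum degree $d$. The agent chooses a neighbor, but with probability $p\in(0,1/2)$ it moves to a uniformly random neighbor instead. Then (A1) holds with $\kappa=p/d$. Steering towards $s$ reduces the expected distance to $s$ by at least $1-2p$ per step, so (A2) holds with $D=1/(1-2p)$.

Under (A1), all policies have the same edges and are therefore proper. If $\pi'$ is obtained from $\pi$ by a switch at $y$, then

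$$x^{\pi'}(s,y)\le x^\pi(s,y)/\kappa.\tag{3}$$

Indeed, the probability of reaching $y$ is unchanged. The probability of never returning to $y$ is at least $\kappa$ times its old value, because $P^{\pi'}(y,\cdot)\ge\kappa P^\pi(y,\cdot)$.

**Lemma 2.1.** *Let $\Phi$ be the value function of a policy for a scalar cost with values in $[1,c']$.*

*(a) If $g\ge0$ and $\Phi(z)\le\Phi(y)+g$ for all successors $z$ of $y$, then $\Phi(z)\ge\Phi(y)-(c'+g)/\kappa$ for all of them.*

*(b) If $\Phi$ is the optimal value function, it changes by at most $c'(1+D)/\kappa$ along every edge.*

*Proof.* The Bellman equation gives $\sum_zP(y,z)[\Phi(y)+g-\Phi(z)]\le c'+g$. Each bracket is nonnegative and each weight is at least $\kappa$, which proves (a). For the optimal value function, (A2) gives the hypothesis of (a) with $g=c'D$. □

## 3. Anytime Algorithm by Local Repair

In this section, constants may depend on $N,\kappa,D,c$ and on any other parameters named. They never depend on the instance.

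### 3.1. Overview of the algorithm

The first stage solves a relaxation in which every cost has a positive price. The second stage searches near the states where the solution randomizes. Let $B_r(u)$ be the set of states reachable from $u$ along at most $r$ edges. By (A1), its size is bounded in terms of $r$ and $\kappa$.

> **Algorithm 1: Local-Repair**
>
> **Input:** a C-SSP and an achievable vector $b$.
>
> For rounds $k=1,2,\dots$, and for $j=1,\dots,k$:
>
> 1. Compute the policy $\sigma$ of Section 3.2 with $\eta=1/j$.
> 2. Let $B$ be the union of the sets $B_k(u)$ over the states $u$ at which $\sigma$ randomizes.
> 3. Evaluate every deterministic policy that agrees with $\sigma$ outside $B$.
> 4. Keep the policy with the smallest $\max_i(V_i^\pi(\bar s)-b_i)$ seen so far.

**Theorem 3.1.** *For all $N,\kappa,D,c$ and $\epsilon>0$, there is a $K$ with the following property. On every C-SSP with $N$ constraints satisfying (A1)–(A3), and for every achievable $b$, the deterministic policy held by Algorithm 1 after $K$ rounds satisfies*

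$$V_i^\pi(\bar s)\le b_i+\epsilon b_0+K\qquad(i=0,\dots,N).$$

*These rounds solve a bounded number of linear programs and evaluate a bounded number of policies. For rational input and fixed parameters, they take polynomial time.*

**Corollary 3.2.** *Fix also $\alpha,\epsilon\in(0,1]$. Assume (A1)–(A3), and suppose that some stochastic policy has primary cost at most $L^*/\alpha$ and secondary costs at most $\Delta_i-\alpha L^*$. If $L^*$ exceeds a constant, then a feasible deterministic policy of cost at most $(1+\epsilon)L^*$ can be found in polynomial time.*

*Proof.* Mix the occupation measure of that policy, with weight $\epsilon\alpha/2$, into an optimal one. This shows that the vector with $b_0=(1+\epsilon/2)L^*$ and $b_i=\Delta_i-\epsilon\alpha^2L^*/2$ is achievable. Apply Theorem 3.1 with accuracy $\epsilon\alpha^2/8$. Its error is at most $\epsilon\alpha^2L^*/2$ once $L^*\ge4K/(\epsilon\alpha^2)$. □

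### 3.2. Stage 1: Finding a regular stochastic policy

**Definition 3.3.** (Regular policy) A policy $\sigma$ is *$\Lambda$-regular* if, for some $w\in[1,\Lambda]^{N+1}$, the function $\Phi^\sigma=w\cdot V^\sigma$ changes by at most $\Lambda$ along every edge.

Only the weighted sum is controlled. An individual cost may still differ greatly between neighboring states.

For $\eta\in(0,1]$, consider the following program in $x\ge0$ and $Z\in\mathbb R$:

$$\min\ Z+\eta\sum_{i=0}^NC_i\cdot x\quad\text{subject to (2) and}\quad C_i\cdot x\le b_i+Z\quad(0\le i\le N).$$

Take an optimal vertex and optimal multipliers $\mu_i\ge0$ for the cost constraints. The multipliers sum to one. Put $w_i=1+\mu_i/\eta$. At states with positive occupation, let $\sigma$ choose actions in proportion to $x$. Elsewhere, let it take an action that is optimal for the scalar cost $w\cdot C$.

**Lemma 3.4.** *The policy $\sigma$ randomizes in at most $N$ states, is $\Lambda$-regular for a constant $\Lambda=\Lambda(\eta)$, and satisfies $V_i^\sigma(\bar s)\le b_i+\eta(N+1)cb_0$ for all $i$.*

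*Proof.* At a vertex, the columns of $Z$ and of the positive variables $x_{s,a}$ are linearly independent. They are supported on the $N+1$ cost rows and the flow rows of visited states. So the number of positive $x_{s,a}$ exceeds the number of visited states by at most $N$.

By duality, $x$ minimizes $(w\cdot C)\cdot x$ over all occupation measures. Hence $\sigma$ uses only actions that are optimal for $w\cdot C$, and Lemma 2.1(b) gives regularity.

A measure achieving $b$ is feasible with $Z=0$. Since $C_i\le cC_0$, its objective value is at most $\eta(N+1)cb_0$. This bounds the optimal $Z$. □

**Lemma 3.5.** *Let $\sigma$ be $\Lambda$-regular.*

*(a) If $y\notin\mathcal G$ and $t\ge2|\Phi^\sigma(s)-\Phi^\sigma(y)|$, then $\Pr_s^\sigma(X_t=y)\le e^{-t/(32\Lambda^2)}$.*

*(b) There is a constant $\Lambda'=\Lambda'(\Lambda,k)$ such that every $\pi$ obtained from $\sigma$ by at most $k$ switches is $\Lambda'$-regular with the same $w$, and $|\Phi^\pi-\Phi^\sigma|\le\Lambda'$ everywhere.*

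*Proof.* Before absorption, $\Phi^\sigma(X_t)$ has drift at most $-1$, and its centered increments have absolute value at most $2\Lambda$. If $X_t=y$, these increments sum to at least $\Phi^\sigma(y)-\Phi^\sigma(s)+t\ge t/2$. Azuma's inequality gives (a).

It follows that $x^\sigma(s,y)\le x^\sigma(y,y)\le1+32\Lambda^2$. By (1) and (3), one switch changes $\Phi^\sigma$ by at most $(1+32\Lambda^2)((N+1)c+1)\Lambda/\kappa$ at every state. Induction on $k$ proves (b). □

### 3.3. Stage 2: Removing the randomization

From a state far from every goal, a large instance looks like an infinite one. We first describe such limits.

**Definition 3.6.** (Limit model) A *limit model* is a countable decision process without goals that satisfies (A1), together with a policy $\sigma$, an initial distribution $\nu$, and disjoint events $\Omega_1,\dots,\Omega_m$ called *outcomes*. An *edit* is a policy obtained from $\sigma$ by finitely many switches. We require:

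- **(B1)** From any state, any other state can be reached with probability one by some history-dependent policy.
- **(B2)** Under every edit, every state is visited finitely often almost surely.
- **(B3)** The outcomes are invariant under deleting an initial part of the trajectory. Under $\sigma$, their union has probability one from every state, and each has positive probability from some state.

For an edit $\pi$, let $p(\pi)$ be the vector of outcome probabilities from $\nu$.

**Theorem 3.7.** (Convexity) *In a limit model, let $\pi_0$ be an edit, $v$ a probability vector on the outcomes, $B$ a finite nonempty set of states, and $\epsilon>0$. There is an edit $\pi$ with $\|p(\pi)-v\|\le\epsilon$ that differs from $\pi_0$ only at states $y$ with $\Pr_y^\sigma(\text{visit }B)<1/2$.*

Section 4 proves this theorem. Its last condition will ensure that a repair does not divert much of the incoming probability. We now transfer the theorem to finite instances.

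**Lemma 3.8.** (Local rounding) *For all $\Lambda$ and $\epsilon>0$, there is a constant $r$ such that the following holds. If $\sigma$ is $\Lambda$-regular and $u\notin\mathcal G$, then switches at some states of $B_r(u)$, including $u$, give a policy $\pi$ with*

$$\|V^\pi(\bar s)-V^\sigma(\bar s)\|\le\epsilon V_0^\sigma(\bar s)+r.$$

*Proof.* Suppose not. For each $n$, take an instance, a policy $\sigma_n$ and a state $u_n$ for which $r=n$ fails. Write $\Phi_n=\Phi^{\sigma_n}$ and $U_n=\Phi_n(u_n)$.

By Lemma 3.5(b), switching $u_n$ alone changes each cost by at most $U_n+\Lambda'(\Lambda,1)$. Hence $U_n\to\infty$. The ball $B_r(u_n)$ contains no goal once $U_n>\Lambda r$.

*Step 1: the limit.* Label the states in breadth-first order from $u_n$. Pass to a diagonal subsequence along which every ball, with its edges and action sets, is eventually constant. We can also make the transition probabilities, the policies $\sigma_n$ and the functions $V^{\sigma_n}/U_n$ converge pointwise.

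The limit is a countable process rooted at $u$, with a policy $\sigma$ and a function $F$. Since $0\le V_i^{\sigma_n}\le U_n+\Lambda r$ on $B_r(u_n)$, the values of $F$ lie in $[0,1]^{N+1}$. Dividing the Bellman equations by $U_n$ gives $F=P^\sigma F$.

To check (B1), fix an edge $s\to z$. In each instance, take a deterministic policy minimizing the expected time to $\{s\}\cup\mathcal G$, and take a pointwise limit point of these policies. From $z$, the limit policy fails to reach $s$ within $t$ steps with probability at most $D/t$. So every edge can be reversed almost surely, and $u$ can be reached from every state. To reach any other state, repeatedly attempt a fixed path from $u$, returning to $u$ after each failure.

An edit $\pi$ of $\sigma$ defines a policy $\pi_n$ in the $n$th instance for all large $n$. Finite-time probabilities converge, and Lemma 3.5 bounds the tails uniformly in $n$. Thus $x^{\pi_n}(s,y)\to x^\pi(s,y)<\infty$, which proves (B2). For the same reason, probabilities of visiting a fixed finite set converge.

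Under an edit, the bounded process $F(X_t)$ is a martingale apart from drift at finitely many states, each with finite expected occupation. Therefore $Y=\lim_tF(X_t)$ exists almost surely, and

$$\mathbb E_s^\pi Y=F(s)+\sum_yx^\pi(s,y)\,(P^\pi F-F)(y).$$

Comparing this with (1) gives

$$V^{\pi_n}(s)/U_n\longrightarrow\mathbb E_s^\pi Y.\tag{4}$$

Put $\epsilon'=\epsilon/(8(N+1)c\Lambda)$. Partition $[0,1]^{N+1}$ into finitely many cells of diameter at most $\epsilon'$. As outcomes, take the events that $Y$ lies in a given cell, omitting those that are null under $\sigma$ from every state. This gives (B3).

*Step 2: the initial distribution.* Let $\nu_{n,r}$ be the subprobability law of the first state of $B_r(u_n)$ visited by $\sigma_n$ from $\bar s$, multiplied by $U_n/\Phi_n(\bar s)$. We have

$$\Phi_n(\bar s)\ge\Pr(\text{visit }B_r(u_n))\,(U_n-\Lambda r).$$

So along a further subsequence, $\nu_{n,r}$ converges for every $r$ to a measure $\nu_r$ of mass $|\nu_r|\le1$. These masses are nondecreasing in $r$. Choose $r_0$ with $|\nu_r|-|\nu_{r_0}|\le\epsilon'$ for all $r$. Put $B=B_{r_0}(u)$, and choose a probability distribution $\nu$ with $\nu_{r_0}=|\nu_{r_0}|\nu$.

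*Step 3: the repair.* Let $\pi_0$ be $\sigma$ with any switch at $u$. Apply Theorem 3.7 with $v=p(\sigma)$ and accuracy $\epsilon'/m$. The resulting edit $\pi$ keeps the switch at $u$ and satisfies

$$\|\mathbb E_\nu^\pi Y-\mathbb E_\nu^\sigma Y\|\le3\epsilon'.\tag{5}$$

Let $W$ be the set of other states where $\pi$ differs from $\sigma$. Choose $r\ge r_0$ with $W\subseteq B_r(u)$. For large $n$, the policy $\sigma_n$ misses $B$ with probability at least $1/2$ from every state of $W$. Starting from $\bar s$, it follows that

$$\Pr(\text{visit }W\text{ before any visit to }B)\le2\Pr(\text{visit }B_r(u_n)\text{ but never }B).$$

After multiplication by $U_n/\Phi_n(\bar s)$, the right side is at most $2\epsilon'+o(1)$. The equally scaled law of the first visit to $B\cup W$ is therefore within $4\epsilon'+o(1)$ of $\nu_{r_0}$ in $\ell_1$ distance.

The policies $\pi_n$ and $\sigma_n$ agree until that visit. By (4) and (5),

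$$\limsup_n\frac{\|V^{\pi_n}(\bar s)-V^{\sigma_n}(\bar s)\|}{\Phi_n(\bar s)}\le7\epsilon'.$$

Since $\Phi_n(\bar s)\le(N+1)c\Lambda V_0^{\sigma_n}(\bar s)$, the policy $\pi_n$ satisfies the lemma for large $n$. This contradicts the choice of the instances. □

*Proof of Theorem 3.1.* We may assume $\epsilon\le1$ and $N\ge1$. Choose $j\ge2(N+1)c/\epsilon$. Lemma 3.4 gives a regular policy with costs at most $b_i+\epsilon b_0/2$.

Apply Lemma 3.8 with accuracy $\epsilon/(4N)$ to each state that still randomizes, one at a time. No new randomization is introduced. By Lemma 3.5(b), each intermediate policy is regular with a constant parameter. The successive radii can therefore be taken to be constants $r_1,\dots,r_N$. Let $\bar r$ be their sum.

Every intermediate primary cost is at most $e^{1/4}(3b_0/2+\bar r)\le2b_0+2\bar r$. So the total change in each cost is at most $\epsilon b_0/2+2\bar r$. The final policy is examined by round $K=\max(j,2\bar r)$. The number of policies examined is bounded because at most $N$ balls of bounded size are searched, with at most $1/\kappa$ actions per state. □

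## 4. Convexity in the Limit Model

We now prove Theorem 3.7. The plan is to move probability between outcomes using only switches with a small effect, and to correct their side effects recursively. We show that this process could fail only if arbitrarily many well-separated states had a large effect at once. A martingale bound rules that out.

### 4.1. Outcome probabilities

For an edit $\pi$, put $h_j^\pi(y)=\Pr_y^\pi(\Omega_j)$, $h^\pi=(h_j^\pi)_j$ and $h_I^\pi=\sum_{j\in I}h_j^\pi$.

Two edits give the same probabilities to trajectories that avoid the finite set where they differ. By (B2), almost every trajectory eventually avoids this set. Hence, if an invariant event is null from every state under one edit, the same holds under all edits.

So the outcomes have total probability one under every edit, and each is possible from some state. By (A1) and (B1), $h_j^\pi>0$ everywhere. By Lévy's zero–one law, the martingale $h^\pi(X_t)$ converges to the indicator vector of the outcome. We denote its limit by $h^\pi(X_\infty)$.

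**Lemma 4.1.** *Let $\pi,\pi'$ be edits and $I$ a set of outcomes.*

*(a) If they differ only where $h_I^\pi<\zeta$, then $h_I^{\pi'}\ge h_I^\pi-\zeta$ everywhere.*

*(b) Suppose that $\pi'$ is obtained by switching $y$ to an action maximizing $\sum_zT(y,a,z)h_I^\pi(z)$. Then $h_I^{\pi'}\ge h_I^\pi$ everywhere, and $h_I^{\pi'}(y)$ is at least that maximum.*

*Proof.* In (a), trajectories that meet a changed state contribute at most $\zeta$ to $h_I^\pi$. The others are unaffected.

In (b), $h_I^\pi(X_t)$ is a bounded submartingale under $\pi'$. Its convergence to the indicator of $\bigcup_{j\in I}\Omega_j$ is an invariant event, so this convergence also holds under $\pi'$. Taking expectations gives the first claim. The equation $h_I^{\pi'}=P^{\pi'}h_I^{\pi'}$ at $y$ gives the second. □

### 4.2. Counting heavy states

Call $y$ *$\delta$-heavy* for $\pi$ if some switch at $y$ changes $p(\pi)$ by more than $\delta$ in norm. Otherwise call it *$\delta$-light*.

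**Lemma 4.2.** *Let $0<\delta\le1$ and $M=4/(\kappa^2\delta)$. Let $\pi$ be an edit and $q=h_I^\pi$, with $I$ nonempty. If $y_1,\dots,y_k$ are $\delta$-heavy and $q(y_{i+1})\le q(y_i)/M^2$ for all $i<k$, then $k\le M^2$.*

*Proof.* Write $h=h^\pi$, and let $\pi'$ be obtained by a switch at $y$. Let $\tau_0$ be the time of the first visit to $y$. Let $\tau$ be the first subsequent time at which $q(X_t)$ leaves the open interval $(q(y)/M,Mq(y))$. Either time may be infinite.

First start the process at $y$. Let $Z$ be the state following the last visit to $y$. Decomposing at that visit gives

$$h^{\pi'}(y)=\mathbb E_y^\pi[\omega(Z)h(X_\infty)],\qquad\omega(z)=\frac{x^{\pi'}(y,y)P^{\pi'}(y,z)}{x^\pi(y,y)P^\pi(y,z)}.$$

Here $\mathbb E_y^\pi\omega(Z)=1$. Also $0\le\omega\le\kappa^{-2}$ by (A1) and (3), whose proof applies unchanged to the limit model.

Let $Z'$ be the state following the last visit to $y$ before $\tau$. It is determined by time $\tau$, and it equals $Z$ unless $y$ is visited after $\tau$. By the maximal inequality for nonnegative martingales, an upper exit from the interval has probability at most $1/M$. A return to $y$ after a lower exit also has probability at most $1/M$. Replacing $Z$ by $Z'$ and conditioning at $\tau$ yields

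$$\|h^{\pi'}(y)-h(y)\|=\big\|\mathbb E_y^\pi[\omega(Z)(h(X_\infty)-h(y))]\big\|\le\kappa^{-2}\Big(\mathbb E_y^\pi\|h(X_\tau)-h(y)\|+\frac2M\Big).$$

Now start from $\nu$. We have $p(\pi')-p(\pi)=\Pr(\tau_0<\infty)(h^{\pi'}(y)-h(y))$. If $y$ is heavy, it follows that

$$\mathbb E_\nu^\pi\|h(X_\tau)-h(X_{\tau_0})\|\ge\kappa^2\delta-2/M=2/M.$$

For $y_1,\dots,y_k$, the intervals of $q$-values are disjoint, so the time intervals $[\tau_0,\tau)$ are disjoint too. By orthogonality of martingale increments, each carries at least $4/M^2$ of the expected Euclidean quadratic variation of $h(X_t)$. The total expected quadratic variation is at most one. □

### 4.3. Lowering several probabilities to prescribed values

**Proposition 4.3.** *Let $J$ be a proper subset of the outcomes, and write $q^\pi=h^\pi_{J^c}$. Let $\pi_0$ be an edit, let $0\le v_j\le p_j(\pi_0)$ for $j\in J$, and let $0<\epsilon<1$. There is an edit $\pi$ that differs from $\pi_0$ only on $R_0=\{q^{\pi_0}<\epsilon\}$ and has $|p_j(\pi)-v_j|\le\epsilon$ for all $j\in J$.*

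*Proof.* We use induction on $|J|$. The empty case is trivial. Suppose that the statement holds for smaller sets, but that no such $\pi$ exists for the given data.

Call an edit *balanced* if it agrees with $\pi_0$ outside $R_0$ and has $p_j\ge v_j-\epsilon/4$ for all $j\in J$. By our supposition, every balanced edit has $p_j>v_j+\epsilon$ for some $j\in J$. In particular,

$$\sum_{j\in J}p_j>\epsilon.\tag{6}$$

Below, heavy and light refer to $\delta=\epsilon/4$.

**Step 1: restoring balance.** *Let $\pi$ agree with $\pi_0$ outside $R_0$ and have $p_j\ge v_j-\epsilon/2$ on $J$. If $\zeta>0$ and $\{q^\pi<\zeta\}\subseteq R_0$, then changes within $\{q^\pi<\zeta\}$ suffice to make $\pi$ balanced.*

Put $\xi=\min(\zeta,\epsilon)/(4m)$. For each $i\in J$ in turn, apply the induction hypothesis to the current edit and the set $J\setminus\{i\}$, with targets $\min(p_j,v_j)$ and accuracy $\xi$.

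This application changes only states where the current $q+h_i$ is below $\xi$. By Lemma 4.1(a), it lowers $q$ and $h_i$ by at most $\xi$ everywhere. Thus all changes take place where the original $q^\pi$ is below $m\xi$. Also, each application lowers $\min(p_j,v_j)$ by at most $\xi$, for every $j\in J$.

Immediately after the application for $i$, all other coordinates in $J$ are within $\epsilon$ of $v$, and $p_i\ge v_i-\epsilon$. Our supposition forces $p_i>v_i$ at that moment. At the end, therefore, $p_i\ge v_i-m\xi\ge v_i-\epsilon/4$ for every $i\in J$.

**Step 2: improving a light state.** Restoring balance may lower $q$ slightly, so we keep an allowance for future losses. A *position* is a pair $Q=(\pi,\beta)$, with $\pi$ balanced and $\beta>0$. Put $f_Q=q^\pi-\beta$.

For $R\subseteq R_0$, call a position $Q'=(\pi',\beta')$ an *$R$-extension* of $Q$ if

$$\pi'=\pi\text{ outside }R,\qquad\beta'\le\beta,\qquad f_{Q'}\ge f_Q\text{ everywhere}.$$

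This relation is reflexive and transitive, and it is preserved when $R$ is enlarged. Lowering $\beta$ alone gives an extension. Call $R$ *safe* for $Q$ if $\inf_{y\notin R}f_Q(y)>0$. Extensions preserve safety, and $R_0$ is safe for $(\pi_0,\epsilon/2)$.

*If $R$ is safe for $Q$ and $y\in R$ is light, there is an $R$-extension $Q'$ with $\beta'=\beta/2$ and*

$$f_{Q'}(y)\ge\max_a\sum_zT(y,a,z)f_Q(z).\tag{7}$$

To see this, make the switch of Lemma 4.1(b) at $y$, with $I=J^c$. It does not lower $q$ anywhere, and it leaves $p_j\ge v_j-\epsilon/2$ on $J$. Then apply Step 1 with $\zeta=\min(\beta/2,\inf_{z\notin R}f_Q(z))$. All changes lie in $R$. By Lemma 4.1(a), they lower $q$ by at most $\beta/2$, which is offset by halving $\beta$.

**Step 3: a state that stays heavy.** *Let $R$ be safe for $Q$, and let $\ell_0>0$. There are an $R$-extension $Q'$ of $Q$, a set $R'\subseteq R$ safe for $Q'$, and a state $y$ such that, in every $R'$-extension of $Q'$, the state $y$ is heavy and $q(y)\le\ell_0$.*

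Put $\ell=\min(\ell_0/3,\inf_{z\notin R}f_Q(z))$. Let $S$ be the supremum of $\nu\cdot f_{Q'}$ over all $R$-extensions $Q'$ of $Q$. Choose one of them, $Q_1=(\pi_1,\beta_1)$, with

$$\nu\cdot f_{Q_1}>S-\epsilon\ell/2,\qquad\beta_1\le\ell/2.$$

Write $q_1=q^{\pi_1}$ and put $R'=\{q_1<\ell\}$. Then $R'\subseteq R$. Moreover $f_{Q_1}\ge\ell/2$ outside $R'$, so $R'$ is safe.

Suppose that no $R'$-extension of $Q_1$ has a state with the required property. The set $R'$ is nonempty, since $q_1(X_t)\to0$ on outcomes in $J$. List its states so that each occurs infinitely often. At the turn of $y$, pass to an $R'$-extension in which $y$ is light or $q(y)>\ell_0$. If $y$ is light, apply Step 2. Otherwise halve $\beta$.

Along the resulting sequence of positions, $\beta\to0$ and the functions $f_Q$ increase to a bounded function $f$. The functions $q$ also converge to $f$. Every position is an $R$-extension of the original $Q$, so

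$$\nu\cdot f\le S.\tag{8}$$

Let $U=\{y\in R':f(y)<2\ell\}$. A state $y\in U$ always has $q(y)<2\ell+\ell/2<\ell_0$, so Step 2 is applied at each of its turns. Taking limits in (7) gives

$$f(y)\ge\sum_zT(y,a,z)f(z)\qquad\text{for all }y\in U\text{ and all }a.\tag{9}$$

Outside $R'$ the policy never changes, so $f=P^{\pi_1}f$ there.

We claim that $f\ge\ell/2$ everywhere. This holds outside $U$. The complement of $R_0$ is nonempty, because $q^{\pi_0}(X_t)\to1$ on outcomes outside $J$. So (B1) gives a policy that leaves $U$ almost surely. By (9), $f(X_t)$ is a bounded supermartingale until it leaves, and optional stopping proves the claim.

Now run $\pi_1$ from $\nu$, and consider $(f-q_1)(X_t)$ stopped at the first visit to $R'\setminus U$. This is a bounded supermartingale, and it is never below $-\beta_1$. If it is stopped, its value is at least $\ell$. If it is never stopped and the outcome lies in $J$, then $q_1(X_t)\to0$, so its limit is at least $\ell/2$. By (6),

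$$\nu\cdot(f-q_1)\ge\epsilon\ell/2-\beta_1.$$

Hence $\nu\cdot f\ge\nu\cdot f_{Q_1}+\epsilon\ell/2>S$. This contradicts (8) and proves Step 3.

**Step 4: too many heavy states.** Starting from $(\pi_0,\epsilon/2)$, $R_0$ and $\ell_0=1$, apply Step 3 repeatedly, each time to the position and set just obtained. After obtaining the state $y_i$, lower $\beta$ until $f_Q(y_i)>0$. Use $\ell_0=f_Q(y_i)/M^2$ in the next application, where $M$ is as in Lemma 4.2.

The sets are nested, so the position after $k$ applications extends each earlier position within its corresponding set. In that position, $y_1,\dots,y_k$ are all heavy and $q(y_{i+1})\le q(y_i)/M^2$. For $k>M^2$, this contradicts Lemma 4.2. □

*Proof of Theorem 3.7.* Assume $\epsilon<1$, and put $\xi=\epsilon/(2m^2)$. Start from $\pi_0$. For $i=1,\dots,m$, apply Proposition 4.3 to the current edit $\tilde\pi$ and the set of all outcomes except $i$, with targets $\min(p_j,v_j)$. Use the accuracy

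$$\xi_i=\min\Big(\xi,\ \tfrac12\min_{z\in B\cup W}h_i^{\tilde\pi}(z)\Big)>0,$$

where $W$ is the finite set on which $\tilde\pi$ differs from $\sigma$.

If $\sigma$ visits $B$ from $y$ with probability at least $1/2$, then $\tilde\pi$ visits $B\cup W$ from $y$ with probability at least $1/2$. Hence $h_i^{\tilde\pi}(y)\ge\xi_i$, and $y$ is not changed.

After application $i$, we have $p_j\le v_j+\xi$ for $j\ne i$, so $p_i\ge v_i-m\xi$. Each later application lowers $\min(p_i,v_i)$ by at most $\xi$. At the end, $p_i\ge v_i-2m\xi$ for all $i$. Both vectors sum to one, so $\|p-v\|\le2m^2\xi=\epsilon$. □

## 5. Explicit Rate for a Single Constraint

For $N=1$, a direct argument replaces compactness. We continue to assume (A1)–(A3).

Let $\lambda$ be an optimal Lagrangian multiplier, and let $\Phi$ be the optimal value function for $C_0+\lambda C_1$. Then $L^*=\Phi(\bar s)-\lambda\Delta_1$. Put

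$$c'=(1+\lambda)c,\qquad\Lambda=c'(1+D)/\kappa,\qquad\Gamma=18\Lambda^3/\kappa^2.$$

By Lemma 2.1(b), $\Phi$ changes by at most $\Lambda$ along edges. Thus the reduced cost

$$\bar C(s,a)=C_0(s,a)+\lambda C_1(s,a)+\sum_zT(s,a,z)\Phi(z)-\Phi(s)$$

lies in $[0,2\Lambda]$. Let $\rho(\pi)$ be the expected total reduced cost from $\bar s$. Let $e(\pi)=\lambda(\Delta_1-V_1^\pi(\bar s))$ be the value of the unused budget. Then

$$V_0^\pi(\bar s)=L^*+\rho(\pi)+e(\pi).\tag{10}$$

The algorithm lowers $e$ geometrically while controlling the growth of $\rho$.

### 5.1. Bounding the effect of a switch

**Lemma 5.1.** *Let $\pi$ be deterministic with $1+\rho(\pi)\le2M$. After any switch at $y$, the new policy $\pi'$ satisfies $x^{\pi'}(\bar s,y)\le8\Lambda^2M/\kappa$ and $1+\rho(\pi')\le\Gamma M$.*

*Proof.* Put $\alpha=1/(2\Lambda^2)$ and $f(s)=\min(1,\exp(\alpha(\Phi(s)-\Phi(y))))$. A one-step increment $Z$ of $\Phi$ has $|Z|\le\Lambda$ and mean at most $\bar C-1$. Hence $\mathbb E\exp(\alpha Z)\le1+\alpha(\bar C-1/2)$.

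It follows that the drift of $f$ at $s$ is at most $\alpha\bar C(s,\pi(s))-\frac\alpha2\mathbf 1\{s=y\}$. The total change of $f$ is at least $-1$. Summing the drifts gives

$$x^\pi(\bar s,y)\le4\Lambda^2+2\rho(\pi)\le8\Lambda^2M,$$

and (3) gives the first claim.

Decompose trajectories at their visits to $y$. The switch multiplies the expected number of these visits by at most $1/\kappa$, and does the same to each transition probability out of $y$. So expected visits to every other state grow by a factor of at most $\kappa^{-2}$. Therefore $\rho(\pi')\le\kappa^{-2}\rho(\pi)+2\Lambda x^{\pi'}(\bar s,y)$, which gives the second claim. □

Let $W$ be the value function of a policy for a scalar cost $C'$ with values in $[1,c']$. The *gain* of a switch $(y,a)$ is $W(y)-C'(y,a)-\sum_zT(y,a,z)W(z)$.

**Lemma 5.2.** *Let $0<\theta\le1$. Among the states having a switch of gain greater than $\theta$, let $y$ maximize $W$. Then every switch at $y$ has gain at most $2\Lambda$.*

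*Proof.* From a successor $z$ of $y$, follow the policy of (A2) until it first reaches a goal or a state having a switch of gain greater than $\theta$. This takes at most $D$ expected steps, and it ends at a value of at most $W(y)$. Each step lowers $W$ by at most $c'+\theta$ in expectation. Thus $W(z)\le W(y)+2c'D$. Lemma 2.1(a) now gives $W(z)\ge W(y)-2\Lambda$ for every successor $z$. □

### 5.2. The pivoting algorithm

Put $\theta=1/(2L^*)$, and for $j\ge0$ define

$$M_j=\Gamma^j,\qquad E_j=\Big(1-\frac1{4\Gamma}\Big)^j\lambda cL^*.$$

> **Algorithm 2: Highest-Value-First**
>
> 1. Let $\pi$ be a deterministic policy minimizing $V_1$ among policies that use only actions with $\bar C=0$. If $\lambda=0$, return $\pi$.
> 2. For $j=0,1,\dots$:
>    - Put $\eta_j=4\Gamma M_j/E_j$. If $\eta_j>1$, return $\pi$.
>    - Use the scalar cost $C'=C_0+(1-\eta_j)\lambda C_1$.
>    - While $e(\pi)>E_{j+1}$, choose $y$ as in Lemma 5.2 and make a switch at $y$ of gain greater than $\theta$.

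**Theorem 5.3.** *On a feasible C-SSP with one constraint satisfying (A1)–(A3), every policy visited by Algorithm 2 is feasible. The algorithm makes at most $2\Lambda^2|\mathcal S|^3$ switches and returns a deterministic policy with*

$$V_0^\pi(\bar s)\le L^*+5\Gamma^2(1+\lambda cL^*)^{1-\gamma},\qquad\gamma=\frac1{5\Gamma\ln\Gamma}.$$

The constants depend on $\lambda$. Under the margin condition of Corollary 3.2, we have $\lambda\le1/\alpha^2$, because $L^*\le L^*/\alpha-\lambda\alpha L^*$.

*Proof.* An optimal stochastic policy $\sigma^*$ uses only actions with $\bar C=0$ at the states it visits. So the initial policy is feasible and has $\rho=0$. If $\lambda=0$, it is optimal by (10).

Now let $\lambda>0$. Feasibility is equivalent to $e\ge0$. Complementary slackness gives $e(\sigma^*)=0$, so $\Delta_1\le cL^*$ and initially $e\le E_0$. We show by induction that phase $j$ starts with

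$$1+\rho\le M_j,\qquad0\le e\le E_j.$$

By (10), the value $W(\bar s)$ in phase $j$ equals $\rho+\eta_je$ plus a constant. By (1), no switch increases it. So whenever $e>E_{j+1}$,

$$1+\rho\le M_j+\eta_j(E_j-E_{j+1})=2M_j.$$

A switch of gain greater than $\theta$ exists at this point. Otherwise, summing gains along $\sigma^*$, whose expected duration is at most $L^*$, would give $\rho+\eta_je\le\theta L^*=1/2$. But $\eta_je>\eta_jE_{j+1}>1$.

Let $\rho',e'$ be the values after the switch. Lemma 5.1 gives $1+\rho'\le\Gamma M_j=M_{j+1}$. By (1) and Lemmas 5.1 and 5.2, $W(\bar s)$ falls by at most $16\Lambda^3M_j/\kappa\le\Gamma M_j$. Therefore

$$\eta_j(e-e')\le\Gamma M_j+\rho'-\rho\le2\Gamma M_j=\eta_jE_j/2.$$

Thus $e'>E_{j+1}-E_j/2>0$. Feasibility is preserved, and the phase ends with the invariant for $j+1$.

To count switches, consider $\sum_sW(s)$. It is nonnegative and is initially at most $\sum_s\Phi(s)\le\Lambda|\mathcal S|^2$. Each switch lowers it by more than $\theta$, and increasing $\eta_j$ does not raise it. Since $L^*\le\Phi(\bar s)\le\Lambda|\mathcal S|$, there are at most $2\Lambda^2|\mathcal S|^3$ switches.

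Suppose that the algorithm returns at index $k$. Then $E_k<4\Gamma M_k$, so $\rho+e\le5\Gamma M_k$. If $k=0$, we are done. Otherwise, with $g=1/(4\Gamma\ln\Gamma)$, we have

$$M_{k-1}\le E_{k-1}\le\lambda cL^*M_{k-1}^{-g}.$$

Hence $M_k\le\Gamma(\lambda cL^*)^{1/(1+g)}$. The bound follows because $1/(1+g)\le1-\gamma$. □

## 6. Lower Bounds

**Proposition 6.1.** *There are families of C-SSPs with one constraint, fixed parameters and $L^*\to\infty$ such that:*

*(a) (A2) and (A3) hold, and the duality gap is $\Omega(L^*)$;*

*(b) (A1) and (A3) hold, and the duality gap is $\Omega(L^*)$;*

*(c) (A1)–(A3) hold, and the duality gap is $\Omega(\log L^*)$.*

*Proof.* Use the states $-n,\dots,n$, with initial state $0$ and goals $\pm n$. A step costs $(1,1)$ from a state $s\le0$ and $(2,0)$ from a state $s>0$. In each case, $L^*=\Theta(n)$.

(a) Allow exact moves left and right, and put $\Delta_1=(n+1)/2$. A feasible deterministic policy must go straight right, at cost $2n-1$. A fair choice between the two ends is feasible and costs $(3n-1)/2$.

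(b) Keep this budget. At nonzero states, allow only an exact outward move. At $0$, provide two actions that move left with probabilities $1/4$ and $3/4$, and right otherwise. Only the first is feasible. Their equal mixture is feasible and is cheaper by $(n-1)/4$.

(c) Allow both moves everywhere, each going the opposite way with probability $1/4$. Let $P$ be the probability of ending on the left and $\tau$ the expected duration. Let $x_0$ be the expected number of visits to $0$, and $x_{\rm in}$ the expected number of inward actions at other states. Summing the drifts of $|X_t|$, $3^{-|X_t|}$ and $\max(-X_t,0)$ gives, respectively,

$$\tau=2n+2x_{\rm in}-x_0,\qquad x_0\le\tfrac32+\tfrac23x_{\rm in},\qquad|V_1-2nP|\le2x_{\rm in}+x_0.$$

Also $V_0+V_1=2\tau$. Pointing outward and randomizing at $0$ realizes every $P\in[1/4,3/4]$. So for large $n$, every $\Delta_1\in[0.8n,1.2n]$ has $L^*\le4n-\Delta_1$.

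Put $g=\alpha\ln n$ for a small constant $\alpha>0$. Suppose that a feasible deterministic policy has $V_0\le L^*+g$. The relations above give

$$\tfrac83x_{\rm in}+(\Delta_1-V_1)\le g+3,$$

and therefore $|2nP-\Delta_1|=O(\log n)$. For large $n$, every state is then visited with probability at least $1/3$. So at most $3x_{\rm in}\le2g$ states point inward.

By the gambler's ruin formula, $P=R_+/(R_++R_-)$, where $R_+$ and $R_-$ sum the edge resistances on the right and left. The two edges at $0$ have resistances $1$ and $3$ in some order. Moving away from $0$, resistance is divided by three at an outward state and multiplied by three at an inward state.

For $\alpha\le1/4$, the edges beyond distance $2\ln n$ thus contribute $O(1/n)$ in total. The actions within that distance determine $P$ up to $O(1/n)$. For small $\alpha$, there are at most $\sqrt n$ such action patterns with at most $2g$ inward states. Each can serve only an interval of budgets of length $O(\log n)$. Some budget in $[0.8n,1.2n]$ is therefore served by none, and its gap exceeds $g$. □

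## 7. Conclusion

Under (A1)–(A3), with the parameters and the number of constraints fixed, a deterministic policy can use the noise of its own motion in place of a coin. It matches the Lagrangian bound and all budgets up to $o(L^*)$. For each fixed relative accuracy, the required search is confined to a bounded neighborhood of at most $N$ states, however large the problem is. For one constraint with a bounded multiplier, a feasible sequence of single switches achieves an explicit power saving.

Three questions remain. The first is to bound the constant in Theorem 3.1 explicitly. The second is to find the true order of the gap for one constraint, which lies between $\log L^*$ and $(L^*)^{1-\gamma}$. The third is to obtain errors relative to each budget separately, including budgets much smaller than $L^*$.

## References

[1] D. P. Bertsekas, J. N. Tsitsiklis, An analysis of stochastic shortest path problems, Mathematics of Operations Research 16 (1991) 580–595.

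[2] E. Altman, Constrained Markov Decision Processes, Chapman & Hall/CRC, 1999.

[3] S. Hong, B. C. Williams, An anytime algorithm for constrained stochastic shortest path problems with deterministic policies, Artificial Intelligence 316 (2023) 103846.

[4] E. A. Feinberg, Constrained discounted Markov decision processes and Hamiltonian cycles, Mathematics of Operations Research 25 (2000) 130–140.

[5] R. S. Sutton, D. Precup, S. Singh, Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning, Artificial Intelligence 112 (1999) 181–211.

[6] D. Dolgov, E. Durfee, Stationary deterministic policies for constrained MDPs with multiple rewards, costs, and discount factors, in: IJCAI, 2005.

[7] F. Delgrange, J.-P. Katoen, T. Quatmann, M. Randour, Simple strategies in multi-objective MDPs, in: TACAS, 2020.

[8] F. Trevizan, S. Thiébaux, P. Santana, B. Williams, Heuristic search in dual space for constrained stochastic shortest path problems, in: ICAPS, 2016.

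[9] J. Schmalz, F. Trevizan, Solving constrained stochastic shortest path problems with scalarisation, arXiv:2508.17446, 2025.

[10] K. W. Ross, Randomized and past-dependent policies for Markov decision processes with multiple constraints, Operations Research 37 (1989) 474–477.

[11] M. Khonji, A fully polynomial time approximation scheme for constrained MDPs and stochastic shortest path under local transitions, arXiv:2204.04780, 2023.

[12] J. McMahan, Deterministic policies for constrained reinforcement learning in polynomial time, in: NeurIPS, 2024.

[13] J. McMahan, Polynomial-time approximability of constrained reinforcement learning, in: ICML, 2025.

[14] A. Dvoretzky, A. Wald, J. Wolfowitz, Elimination of randomization in certain statistical decision procedures and zero-sum two-person games, Annals of Mathematical Statistics 22 (1951) 1–21.

[15] E. A. Feinberg, A. B. Piunovskiy, Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria, SIAM Journal on Control and Optimization 57 (2019) 163–191.

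[16] F. Dufour, T. Prieto-Rumeau, On the Feinberg–Piunovskiy theorem and its extension to chattering policies, arXiv:2510.04808, 2025.

[17] D. E. Knuth, A. C. Yao, The complexity of nonuniform random number generation, in: Algorithms and Complexity: New Directions and Recent Results, Academic Press, 1976.

[18] I. Benjamini, O. Schramm, Recurrence of distributional limits of finite planar graphs, Electronic Journal of Probability 6 (2001), no. 23.
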